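# Global Identification in Partially Observed Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated covariance of a partially observed linear Hawkes process is parametrized like the covariance of a linear structural equation model, and the identification results obtained this way are mostly generic. We ask which graphs identify the causal effects of *every* Hawkes process, and how much is lost by integrating the covariance. For graphs without 2-cycles, we show that the mean and covariance density always determine the normalized link functions if and only if the graph has no bow. Longer cycles and any finite number of hidden processes are allowed. For acyclic graphs, the integrated covariance always determines the normalized effects if and only if the graph has no two-colored tree. This condition lies strictly between bow-freeness and the criterion for linear structural equation models, and deciding it is coNP-complete. A directed cycle with arbitrary bow-free confounding is identified from the integrated covariance exactly when its length is odd or equal to four.

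**Keywords:** global identification, linear Hawkes processes, latent projection, covariance density, integrated covariance

## 1. Introduction

A basic problem in causal inference is to decide from a graph whether causal effects can be computed from observed quantities. For linear structural equation models (SEMs) with hidden variables, most answers are *generic*: they hold outside a null set of parameters. Brito and Pearl (2002) prove generic identification for acyclic graphs without bows, and Foygel et al. (2012) give the more general half-trek criterion. Améndola et al. (2020) show that graphs without bows and 2-cycles are generically finite-to-one. *Global* identification allows no exceptions and is much rarer. Drton et al. (2011) show that it fails for every cyclic graph, and for every acyclic graph with a nontrivial C-tree.

Mogensen (2022) connects this theory to linear Hawkes processes by writing their integrated covariance as the covariance of a linear SEM. He observes that the Hawkes parameters are nonnegative and stable, and uses the smaller parameter space to identify unconfounded directed cycles. Later work uses instrumental processes (Mogensen, 2023), rank conditions under a common decay profile and faithfulness (Jin and Huang, 2025), or higher cumulants for local identification under a common signal (Jung and Lee, 2026). For time series, Reiter et al. (2024) obtain generic identification from the spectrum by half-trek arguments. When all coordinate processes are observed, the first two moments determine a Hawkes process (Bacry and Muzy, 2016).

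In this paper, we ask for which graphs second moments identify every partially observed Hawkes process, and whether the answer changes when the covariance is integrated. For acyclic graphs there are three different answers.

| Model and data | Obstruction to global identification | Decision problem |
|---|---|---|
| Linear SEM, covariance (Drton et al., 2011) | nontrivial C-tree | polynomial time |
| Hawkes, integrated covariance (Theorems 10, 12) | two-colored tree | coNP-complete |
| Hawkes, mean and covariance density (Corollary 7) | bow | polynomial time |

The last row also holds for all cyclic graphs without 2-cycles. Thus, in continuous time, the theorem of Brito and Pearl needs no genericity and tolerates feedback. We also treat a large class of 2-cycles and show that not all of them can be allowed.

Appendix A contains that counterexample, and Appendix B contains the proofs omitted from the main text.

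## 2. Hawkes Processes

We use the setting of Mogensen (2022). A *link function* is a nonnegative, integrable function which is continuous on $(0,\infty)$ and zero elsewhere. A *linear Hawkes process* on a finite set $V$ has intensities

$$\lambda_t^\beta=\mu_\beta+\sum_{\alpha\in V}\int_{-\infty}^t\phi_{\beta\alpha}(t-s)\,dN_s^\alpha ,$$

where $\mu_\beta\ge 0$ and the $\phi_{\beta\alpha}$ are link functions. The matrix $\Phi=\int\phi$ is assumed to be *stable*, that is, to have spectral radius less than one, and the process is stationary. Let $\Lambda_V$ be the diagonal matrix of mean intensities, so that $\Lambda_V\mathbf 1=(I-\Phi)^{-1}\mu$. We assume that these are positive.

**Spectrum** We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$ and use $*$ for the conjugate transpose. The covariance measure of the process consists of the atom $\Lambda_V$ at lag zero and an integrable *covariance density*. Its Fourier transform is (Hawkes, 1971)

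$$S_V(\omega)=(I-\hat\phi(\omega))^{-1}\Lambda_V(I-\hat\phi(\omega))^{-*}. \tag{1}$$

Let $V=O\,\dot\cup\,U$, where only $O$ is observed. Let $S$ and $\Lambda$ be the $O\times O$ blocks of $S_V$ and $\Lambda_V$. Knowing the *spectrum* $S$ is the same as knowing the observed mean intensities and covariance density. The *integrated covariance* is $\Sigma=S(0)$.

We call a function of $\omega$ *causal* if it equals $c+\hat f$ for a constant $c$ and an integrable $f$ which vanishes on $(-\infty,0)$. Sums and products of causal functions are causal. If a function and its conjugate are both causal, then it is constant.

### 2.1. Graphical Representation

The *causal graph* has the edge $\alpha\to\beta$ when $\phi_{\beta\alpha}\ne0$. Its *latent projection* is a directed mixed graph (DMG) on $O$. It has $\alpha\to\beta$ if there is a directed walk from $\alpha$ to $\beta$ with all intermediate nodes in $U$. It has $\alpha\leftrightarrow\beta$ if some node of $U$ has such walks to both $\alpha$ and $\beta$. We leave loops out of all DMGs, but self-excitation is always allowed.

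For a DMG $\mathcal G$ on $O$, let $\mathbb M(\mathcal G)$ be the set of linear Hawkes processes, with any finite $U$, whose latent projection is a subgraph of $\mathcal G$.

Nodes joined by a bidirected edge are *siblings*. A *bow* is a directed edge between siblings. A *2-cycle* is a pair of edges $\alpha\to\beta$, $\beta\to\alpha$. The following notion is adapted from Shpitser and Pearl (2006).

**Definition 1 (C-tree)** *A set $C\ni\alpha$ is a* C-tree at $\alpha$ *if every other node of $C$ has both a directed path and a bidirected path to $\alpha$ inside $C$. It is* nontrivial *if $|C|>1$. A 2-cycle between $\alpha$ and $\beta$ is* entangled *if some C-tree at $\alpha$ contains $\beta$.*

The last condition is symmetric in $\alpha$ and $\beta$. A 2-cycle is never entangled if its endpoints are not joined by a bidirected path.

## 3. Representation in the Frequency Domain

### 3.1. Marginalization and Normalization

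We carry out the computation of Mogensen (2022, Section 3) at every frequency. Define

$$H=\hat\phi_{OU}(I-\hat\phi_{UU})^{-1},\qquad \hat\xi=\hat\phi_{OO}+H\hat\phi_{UO},\qquad \Theta=\Lambda+H(\Lambda_V)_{UU}H^*.$$

By block inversion, the rows of $(I-\hat\phi)^{-1}$ indexed by $O$ are $(I-\hat\xi)^{-1}[\,I\;\;H\,]$. Hence (1) gives

$$S=(I-\hat\xi)^{-1}\Theta(I-\hat\xi)^{-*}. \tag{2}$$

The *normalized link functions* are defined by $\gamma_{\beta\beta}=0$ and $\hat\gamma_{\beta\alpha}=\hat\xi_{\beta\alpha}/(1-\hat\xi_{\beta\beta})$ for $\alpha\neq\beta$. Their integrals form the matrix $\Gamma=\hat\gamma(0)$ of *normalized effects*. With $D=\operatorname{diag}(1-\hat\xi_{\beta\beta})$,

$$S=A^{-1}\Omega A^{-*},\qquad A=I-\hat\gamma,\qquad \Omega=D^{-1}\Theta D^{-*}. \tag{3}$$

The nonnegative matrices $\hat\xi(0)$ and $\Gamma$ are stable (Mogensen, 2022, Lemma 5 and Proposition 7), as is every principal submatrix of a stable nonnegative matrix. All the inverses above are therefore given by Neumann series which converge in $L^1$. For a process in $\mathbb M(\mathcal G)$, we obtain the following facts.

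- The function $\gamma_{\beta\alpha}$ is nonnegative, integrable, and zero on $(-\infty,0)$. It vanishes unless $\alpha\to\beta$ in $\mathcal G$.
- The matrix $\Omega(\omega)$ is positive definite, and $\Omega(0)$ has nonnegative entries. For $\alpha\ne\beta$, the entry $\Omega_{\beta\alpha}$ vanishes unless $\alpha\leftrightarrow\beta$ in $\mathcal G$.
- By the Riemann–Lebesgue lemma, $\hat\gamma(\omega)\to0$ and $\Omega(\omega)\to\Lambda$ as $|\omega|\to\infty$.

### 3.2. Realization

Our counterexamples must be actual Hawkes processes. The next two results produce them.

**Lemma 2** *Let $\xi$ be an $O\times O$ matrix of link functions with $\hat\xi(0)$ stable. Let $\Lambda$ be a positive diagonal matrix such that $(I-\hat\xi(0))\Lambda\mathbf 1>0$, and let $h_1,\dots,h_m$ be vectors of link functions. Then there is a linear Hawkes process with this $\xi$, this $\Lambda$, and*

$$\Theta=\Lambda+\textstyle\sum_k\hat h_k\hat h_k^*.$$

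*Two nodes are siblings in its latent projection only if some $h_k$ is nonzero at both.*

**Proof** Let $\phi_{OO}=\xi$. For each $k$, add a hidden Poisson process of rate $\epsilon^2$ with link functions $h_k/\epsilon$ into $O$. Let $\mu_O=(I-\hat\xi(0))\Lambda\mathbf 1-\epsilon\sum_k\hat h_k(0)$, which is positive for small $\epsilon$. The observed mean intensities are then $\Lambda\mathbf 1$, and $\Theta$ is as claimed. ∎

**Corollary 3** *Let $\Gamma$ be stable and $\Omega$ positive definite, both nonnegative and with the zeros required by $\mathcal G$. Put $\Sigma=(I-\Gamma)^{-1}\Omega(I-\Gamma)^{-T}$. Assume that $\Omega$ is strictly diagonally dominant or that its off-diagonal support is a forest. For all small $\epsilon>0$, some process in $\mathbb M(\mathcal G)$ has normalized effects $\Gamma$, integrated covariance $\Sigma$, and observed mean intensities $\epsilon\Sigma\mathbf 1$.*

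## 4. Identification from the Covariance Density

**Definition 4 (Global identification)** *We say that $\gamma$ is* globally identified from $S$ *in $\mathcal G$ if any two processes in $\mathbb M(\mathcal G)$ with the same $S$ have the same $\gamma$ almost everywhere. Global identification of $\Gamma$, from $S$ or from $\Sigma$, is defined in the same way.*

The two processes may have different numbers of hidden coordinates. We use primes for the second one. The next theorem says that, in any DMG, all ambiguity is carried by the bows and the entangled 2-cycles.

**Theorem 5** *Let $\mathcal G$ be a DMG, and consider two processes in $\mathbb M(\mathcal G)$ with the same spectrum. Assume that their normalized link functions agree on every bow and on at least one edge of every entangled 2-cycle. Then $\gamma=\gamma'$.*

Améndola et al. (2020) use that a linear SEM without bows and 2-cycles has an injective differential at zero effects and diagonal noise. Every Hawkes process approaches such a point at high frequencies, however strong its interactions are. The direction of time then carries the conclusion to all frequencies.

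**Proof** Let $T=A'A^{-1}$, $Z=T-I$, and $m(\omega)=\max_{i,j}|Z_{ij}(\omega)|$. We have $A'=TA$, and (3) gives $\Omega'=T\Omega T^*$. Equivalently,

$$Z=(\hat\gamma-\hat\gamma')+Z\hat\gamma, \tag{4}$$

$$\Omega'-\Omega=Z\Omega+\Omega Z^*+Z\Omega Z^*. \tag{5}$$

As $|\omega|\to\infty$, we have $\hat\gamma\to0$, $Z\to0$, and $\Omega\to\Lambda$. We claim that $|Z_{ij}|\le o(1)\,m$ for all $i,j$. There are three cases.

1. Assume $\gamma_{ij}=\gamma'_{ij}$, which includes $i=j$. Then the claim follows from (4).

2. Assume $\gamma_{ij}\ne\gamma'_{ij}$ and $\gamma_{ji}=\gamma'_{ji}$. Then $j\to i$ is an edge which is not a bow, so $\Omega_{ij}=\Omega'_{ij}=0$. Equation (5) gives
$$|Z_{ij}\Lambda_{jj}+\Lambda_{ii}\overline{Z_{ji}}|\le o(1)\,m .$$
The first case applies to $Z_{ji}$, and $\Lambda_{jj}>0$, so the claim follows.

3. Assume $\gamma_{ij}\ne\gamma'_{ij}$ and $\gamma_{ji}\ne\gamma'_{ji}$. Then $i$ and $j$ form a 2-cycle which is not entangled, and $Z_{ij}=0$ by Lemma 6 below.

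Thus $m\le o(1)\,m$, and $m(\omega)=0$ for all sufficiently large $|\omega|$. By (4), $\hat\gamma-\hat\gamma'$ has compact support. By Fourier inversion, each entry of $\gamma-\gamma'$ agrees almost everywhere with an entire function. This function vanishes on the negative half-line, so it is zero. ∎

**Feedback between Two Nodes** The next proof alternates between ancestral sets and bidirected components, as in Tian and Pearl (2002). It uses the following factorization theorem (Gohberg and Krein, 1958). Suppose that a matrix function has entries $c+\hat f$ with $f\in L^1(\mathbb R)$, and is positive definite for all $\omega\in\mathbb R\cup\{\infty\}$. Then it equals $FF^*$, where $F$ and $F^{-1}$ have causal entries.

**Lemma 6** *For two processes in $\mathbb M(\mathcal G)$ with the same spectrum, let $T=A'A^{-1}$. Then $T_{\alpha\beta}\equiv0$ unless some C-tree at $\alpha$ contains $\beta$.*

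**Proof** Call $W\subseteq O$ *closed* if $T_{ij}\equiv0$ for all $i\in W$ and $j\notin W$. The set $O$ is closed. Let $W$ be a smallest closed set containing $\alpha$. It suffices to show that $W$ is a C-tree at $\alpha$. Since $W$ is closed,

$$T_{WW}=A'_{WW}(A_{WW})^{-1},\qquad \Omega'_{WW}=T_{WW}\Omega_{WW}T_{WW}^*.$$

Neumann series show that $T_{WW}$ and its inverse are causal. They also show that $T_{ij}\equiv0$ for distinct $i,j\in W$ unless $j$ has a directed path to $i$ inside $W$. Hence $\alpha$ and the nodes with a directed path to $\alpha$ inside $W$ form a closed set. By minimality, this set is $W$.

Next, partition $W$ into the bidirected components of the subgraph induced by $W$. Both $\Omega_{WW}$ and $\Omega'_{WW}$ are block diagonal. Factor them block by block as $FF^*$ and $F'F'^*$. The matrix $Q=F'^{-1}T_{WW}F$ satisfies $QQ^*=I$. Both $Q$ and $Q^*=Q^{-1}$ are causal, so $Q$ is constant. Since $T(\infty)=I$, we get $Q=F'(\infty)^{-1}F(\infty)$, which is block diagonal. Therefore $T_{WW}=F'QF^{-1}$ is block diagonal, and the component of $\alpha$ is closed. By minimality, it is $W$. ∎

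### 4.1. Bow-Free Graphs

**Corollary 7** *Let $\mathcal G$ be a DMG with no entangled 2-cycle, for instance a DMG with no 2-cycle. The following are equivalent.*

1. *The normalized link functions are globally identified from $S$.*
2. *The normalized effects are globally identified from $S$.*
3. *The graph $\mathcal G$ has no bow.*

**Proof** Theorem 5 shows that 3 implies 1, and clearly 1 implies 2. Suppose that $\alpha\to\beta$ is a bow. Let $f$ be the Fourier transform of a continuous probability density supported in $[0,1]$. Then

$$c=e^{-i\omega}|f|^2,\qquad g=e^{-i\omega}f\,(1+|f|^2)$$

are transforms of link functions. We apply Lemma 2 twice on $(\alpha,\beta)$ with $\Lambda=\operatorname{diag}(1,2)$, and let all other observed coordinates be independent unit rate Poisson processes.

In the first process, $\hat\xi_{\beta\alpha}=c$ is the only nonzero entry of $\hat\xi$, and the vectors $\hat h_k$ are $(f,0)^T$ and $(0,g)^T$. In the second, $\xi=0$, and the vectors are $(f,g)^T$, $(0,c)^T$, and $(0,cf)^T$. Both processes have

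$$S_{\alpha\alpha}=1+|f|^2,\qquad S_{\beta\alpha}=c\,(1+|f|^2)=g\bar f,\qquad S_{\beta\beta}=2+|g|^2+|c|^2(1+|f|^2).$$

The normalized effect of $\alpha$ on $\beta$ is one in the first process and zero in the second, so 2 fails. ∎

Under these conditions, $S$ also determines $\Omega=ASA^*$. The edges of the latent projection are exactly the positive off-diagonal entries of $\Gamma$ and $\Omega(0)$. The latent projection is therefore identified among the subgraphs of $\mathcal G$, with no faithfulness assumption.

The condition on 2-cycles cannot be removed, even though 2-cycles cause no difficulty under full observation.

**Proposition 8** *There are two linear Hawkes processes with the same spectrum and with latent projections*

$$1\to2\to3\to4,\;\;1\leftrightarrow3\qquad\text{and}\qquad 1\to2\to3\leftarrow4,\;\;1\leftrightarrow3,\;1\leftrightarrow4,\;2\leftrightarrow4 .$$

*The union of these graphs has no bow, yet its normalized effects are not globally identified from $S$.*

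## 5. Identification from the Integrated Covariance

In this section, $A=I-\Gamma$ and $\Omega$ denote the values at frequency zero, so $\Sigma=A^{-1}\Omega A^{-T}$. High frequencies are no longer available, and we use the signs of the parameters instead.

### 5.1. Acyclic Graphs

**Definition 9 (Two-colored tree)** *A* two-colored tree *is a triple $(v,P,N)$, where $P,N\subseteq O\setminus\{v\}$ are disjoint and not both empty, such that*

*(i) every node of $P$ has a directed path to $v$ inside $P\cup\{v\}$, and every node of $N$ has one inside $N\cup\{v\}$;*

*(ii) every node of $P\cup N$ has a bidirected path to $v$ inside $P\cup N\cup\{v\}$ on which no edge has both endpoints in $P$ or both in $N$.*

A bow $\alpha\to v$ gives the two-colored tree $(v,\{\alpha\},\emptyset)$. Every two-colored tree gives the nontrivial C-tree $P\cup N\cup\{v\}$.

**Theorem 10** *Let $\mathcal G$ be acyclic. The normalized effects are globally identified from $\Sigma$ if and only if $\mathcal G$ has no two-colored tree. The same holds if the observed mean intensities are also known.*

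**Proof** Suppose that two processes have the same $\Sigma$ and that $\Gamma\ne\Gamma'$. Fix a topological order. Let $v$ be the first node at which the rows of $\Gamma$ and $\Gamma'$ differ, and let $W$ be the set of earlier nodes. Put $T=A'A^{-1}=I+(\Gamma-\Gamma')A^{-1}$. Row $j$ of $T$ is $e_j^T$ for $j\in W$. Row $v$ is $(e_v+d)^T$, where $d\neq0$ is supported on $W$. From $A'=TA$ and $\Omega'=T\Omega T^T$, we get for $j\in W$

$$d_j=\sum_k d_k\Gamma_{kj}\;\text{ if } j\not\to v,\qquad (\Omega d)_j=0\;\text{ if } j\not\leftrightarrow v. \tag{6}$$

Let $P=\{j:d_j>0\}$ and $N=\{j:d_j<0\}$. Since $\Gamma\ge0$, the first equation shows that a node of $P$ which is not a parent of $v$ has a child in $P$. The same holds for $N$. Acyclicity now gives (i).

For (ii), we use a sign argument of the kind in Fiedler (1975). Let $K$ be the set of nodes in $P\cup N$ which have no path as in (ii). No node of $K$ is a sibling of $v$. If $j\in K$, $k\notin K$, and $d_jd_k<0$, then $j\not\leftrightarrow k$, since otherwise the path from $k$ could be extended to $j$. Hence $d_j\Omega_{jk}d_k\ge0$ whenever $j\in K$ and $k\notin K$. The second equation in (6) gives

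$$0=\sum_{j\in K}d_j(\Omega d)_j\ \ge\ d_K^T\,\Omega_{KK}\,d_K .$$

As $\Omega$ is positive definite, $K$ is empty. Thus $(v,P,N)$ is a two-colored tree.

Conversely, let $(v,P,N)$ be a two-colored tree. Let $d$ equal $1$ on $P$, $-1$ on $N$, and $0$ elsewhere. For each $j\in P\cup N$, give weight one to the first edge of a shortest path as in (i). Give all other directed edges weight zero. The resulting $\Gamma$ is nilpotent, and $c=A^Td$ is nonzero exactly at the nodes $j$ with $\Gamma_{vj}=1$.

By (ii), there is a bidirected spanning tree $\mathcal T$ of $P\cup N\cup\{v\}$ in which each edge either contains $v$ or joins $P$ to $N$. Let

$$\Omega=\sum_{\{j,k\}\in\mathcal T}(e_j+e_k)(e_j+e_k)^T+\sum_{j\notin P\cup N}e_je_j^T .$$

This matrix is positive definite, since $x^T\Omega x=0$ forces $x=0$ outside $P\cup N$ and then along $\mathcal T$. Only the edges at $v$ contribute to $\Omega d$, so $\Omega d$ is supported on $v$ and its neighbors in $\mathcal T$.

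Let $T=I+te_vd^T$, $A'=TA$, and $\Omega'=T\Omega T^T$. These parameters give the same $\Sigma$, and

$$\Gamma'=\Gamma-te_vc^T,\qquad \Omega'=\Omega+t\,e_v(\Omega d)^T+t\,(\Omega d)e_v^T+t^2(d^T\Omega d)\,e_ve_v^T .$$

For small $t\neq0$, both matrices are nonnegative with the same supports as $\Gamma$ and $\Omega$, and $\Gamma'\ne\Gamma$. Corollary 3 realizes the two pairs by Hawkes processes with equal mean intensities. ∎

**Example 11** *The following acyclic graphs have no bows:*

$$\mathcal G_1:\;1\to2\to3\to4,\;\;3\leftrightarrow1\leftrightarrow4\leftrightarrow2;\qquad \mathcal G_2:\;1\to2\to4\leftarrow3,\;\;4\leftrightarrow1\leftrightarrow3\leftrightarrow2 .$$

*In both, the node set is a C-tree at 4, so neither linear SEM is globally identified. In both, the normalized link functions are globally identified from $S$.*

*In a bow-free graph, a two-colored tree must use both colors, so its root has at least two parents. Hence $\mathcal G_1$ has none, and $\Sigma$ always determines its normalized effects. In contrast, $\mathcal G_2$ has the two-colored tree $(4,\{1,2\},\{3\})$. The three criteria in the introduction are therefore distinct already on four nodes.*

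Among acyclic bow-free graphs, the covariance density always suffices. It is hard to tell when one may integrate it without losing identification.

**Theorem 12** *Deciding whether the normalized effects of an acyclic DMG are globally identified from $\Sigma$ is coNP-complete, even for graphs without bows.*

### 5.2. Confounded Cycles

Mogensen (2022, Proposition 9) identifies the directed $n$-cycle from $\Sigma$ when there is no confounding. For $n\ge3$, let $\mathcal C_n$ be the cycle $1\to2\to\dots\to n\to1$ with a bidirected edge between every two nonconsecutive nodes. This is the most confounding that can be added without creating a bow.

**Proposition 13** *The normalized effects of $\mathcal C_n$ are globally identified from $\Sigma$ if and only if $n$ is odd or $n=4$.*

No $\mathcal C_n$ has a two-colored tree, so acyclicity is needed in Theorem 10. By Corollary 7, every $\mathcal C_n$ is globally identified from $S$.

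## 6. Conclusion

We characterized global identification from the covariance density for graphs without entangled 2-cycles, and from the integrated covariance for acyclic graphs. The first characterization rests on the diagonal covariance atom of a point process and on the direction of time. The second rests on nonnegativity. For acyclic graphs, they show exactly when integrating the covariance destroys global identification: the graph has a two-colored tree but no bow.

We have no complete criterion outside these two classes, and Propositions 8 and 13 show that neither criterion extends unchanged. Our results also give no estimation rates. The proof of Theorem 5 ends with analytic continuation, so stable recovery requires a separate analysis.

## References

C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu. Structure learning for cyclic linear causal models. In *UAI*, 2020.

E. Bacry and J.-F. Muzy. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Transactions on Information Theory*, 62, 2016.

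A. Berman and D. Hershkowitz. Combinatorial results on completely positive matrices. *Linear Algebra and its Applications*, 95, 1987.

C. Brito and J. Pearl. A new identification condition for recursive models with correlated errors. *Structural Equation Modeling*, 9, 2002.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39, 2011.

M. Fiedler. A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Mathematical Journal*, 25, 1975.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40, 2012.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

I. C. Gohberg and M. G. Krein. Systems of integral equations on a half line with kernels depending on the difference of arguments. *Uspekhi Matematicheskikh Nauk*, 13, 1958.

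A. G. Hawkes. Point spectra of some mutually exciting point processes. *Journal of the Royal Statistical Society, Series B*, 33, 1971.

S. Jin and B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727, 2025.

J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

S. W. Mogensen. Equality constraints in linear Hawkes processes. In *CLeaR*, 2022.

S. W. Mogensen. Instrumental processes using integrated covariances. In *CLeaR*, 2023.

N.-D. Reiter, J. Wahl, A. Gerhardus, and J. Runge. Causal inference on process graphs, part II: Causal structure and effect identification. arXiv:2406.17422, 2024.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

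## Appendix A. An Entangled 2-Cycle

We prove Proposition 8. We first find two solutions of (2), and then write both noise spectra in the form required by Lemma 2.

**Two Solutions** Let $s=i\omega$ and $u=1/(1+s)$, the transform of $e^{-t}1_{t>0}$. Then $\bar u=-u/(1-2u)$. Let $\pi$ be the Taylor polynomial of degree five of $(1-2x)^{-4}$, which has positive coefficients. Put $\sigma=(1-2u)^4\pi(u)$. Then $\sigma-1$ is a polynomial in $u$ divisible by $u^6$, and its value at $\omega=0$ is $\pi(1)-1>0$.

We will choose $\eta\in(0,1/2)$ small, then $K\ge1$ large, and then $\theta>0$ small. Define

$$\ell=\frac1{\eta+s},\quad c=\theta u^4,\quad y=\theta u^4\pi(u),\quad k=\frac{c}{1-cy},\quad r=\frac{\bar\sigma(1-cy)-1}{u^2}.$$

Note that $\bar y=\bar\sigma c$. Let $\Lambda=\operatorname{diag}(1/(4K),\,1/2,\,1,\,1)$ and $w_j=\Lambda_{jj}+|\ell|^2$. The nonzero link functions of the two processes are given by

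$$\hat\xi_{21}=Ku,\;\;\hat\xi_{32}=u,\;\;\hat\xi_{33}=cy,\;\;\hat\xi_{43}=c;\qquad \hat\xi'_{21}=Ku,\;\;\hat\xi'_{32}=u,\;\;\hat\xi'_{34}=y .$$

For small $\theta$, both satisfy the stability and mean conditions of Lemma 2.

Let $\Theta$ have diagonal entries $w_j$, let $\Theta_{13}=\overline{\Theta_{31}}=rw_3/K$, and let its other entries be zero. Put $\Theta'=L\Theta L^*$, where

$$L=(I-\hat\xi')(I-\hat\xi)^{-1}=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&-y\\Ku^2k&uk&k&1\end{pmatrix}.$$

Then $(\xi,\Theta)$ and $(\xi',\Theta')$ give the same $S$ in (2). We have $\Theta'_{12}=\Theta'_{23}=0$, and since $w_3=w_4$,

$$\Theta'_{43}=k(u^2r+1)w_3-\bar yw_4=(c\bar\sigma-\bar y)w_3=0 .$$

The remaining off-diagonal entries are given by

$$\Theta'_{13}=\Theta_{13}=\frac{rw_3}{K},\qquad \Theta'_{42}=\frac{\theta u\cdot u^4w_2}{1-cy},\qquad \Theta'_{41}=\frac{K\theta u^2\cdot u^4w_1+(\theta/K)\,u^4\cdot\overline{rw_3}}{1-cy}. \tag{7}$$

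**Off-Diagonal Entries** Let $\mathcal W$ be the real Banach algebra of functions $a+\hat f$, with $a$ and $f$ real, under the norm $|a|+\int|f(t)|e^{\eta|t|}dt$. Call a function *good* if it is the transform of a link function and equals $\ell F$ with $F\in\mathcal W$. Its *size* is $\|F\|$.

We claim that each of $u^4w_1$, $u^4w_2$, and $rw_3$ is a sum of two products $f\bar g$ of good functions, with sizes bounded uniformly in $K$ and small $\theta$.

Each of the three has the form $p\cdot(\lambda+|\ell|^2)$ with $0\le\lambda\le1$. Here $p$ is a real rational function of $s$ which is $O(|s|^{-4})$ and has poles only at $\pm1$. It is affine in $\theta^2$, and $p(0)$ is bounded below by a positive constant for small $\theta$. The inverse transform of $p$ is $C^2$, and it and its first two derivatives are $O(e^{-|t|/2})$.

The inverse transform of $|\ell|^2$ is $e^{-\eta|t|}/(2\eta)$. Hence the inverse transform $q$ of $p\cdot(\lambda+|\ell|^2)$ satisfies

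$$2\eta\, e^{\eta|t|}q(t)\to p(0)\qquad\text{as }\eta\to0,$$

uniformly in $t$, $\lambda$, and small $\theta$. Fix $\eta$ so that $q\ge e^{-\eta|t|}$. We also have $|q''|\le Ce^{-\eta|t|}$, so $q-q''/b^2\ge0$ for a fixed $b\ge1$.

Split $q-q''/b^2$ at zero, and write its transform as $g_++\overline{g_-}$, where $g_\pm$ are transforms of link functions. With $z=b/(b+s)$, we have $|z|^{-2}=1-s^2/b^2$, and therefore

$$p\cdot(\lambda+|\ell|^2)=(zg_+)\,\bar z+z\,\overline{zg_-}.$$

By partial fractions, $g_\pm$ are linear combinations of $\ell$ and finitely many positive powers of $u$, with bounded coefficients. Thus $z$ and $zg_\pm$ are good with bounded sizes, which proves the claim.

For small $\theta$, multiplication by $u^j/(1-cy)$, $j\le4$, preserves goodness and changes sizes by a bounded factor. Every entry $(i,j)$ in (7) is therefore a sum of at most four terms $\epsilon f\bar g$, where $f,g$ are good with bounded sizes and $0<\epsilon\le\max(1/K,K\theta)$. For each term, subtract $\hat h\hat h^*$ from the matrix in question, where $\hat h=\sqrt\epsilon\,(fe_i+ge_j)$.

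**Diagonal Entries** The differences $\Theta'_{33}-w_3$ and $\Theta'_{44}-w_4$ equal $\theta^2|\ell|^2$ times elements of $\mathcal W$ which are bounded for fixed $K$. This uses that $|u|^2w_j/|\ell|^2\in\mathcal W$. What remains of $\Theta$, or of $\Theta'$, is thus diagonal with entries

$$\Lambda_{jj}+|\ell|^2(1+E_j),$$

where $E_j\in\mathcal W$ is real-valued. Its norm is arbitrarily small when $K$ is large and $\theta$ is then chosen small.

Splitting at time zero, write $\log(1+E_j)=F+\bar F$ with $F\in\mathcal W$ causal and of small norm. Then $e^F=1+a+\hat f$ is causal with $\|a+\hat f\|<1$. The function $\ell e^F$ is the transform of

$$e^{-\eta t}\Big(1+a+\int_0^te^{\eta x}f(x)\,dx\Big)1_{t>0},$$

which is a link function, and $|\ell e^F|^2=|\ell|^2(1+E_j)$. One more vector, $\hat h=\ell e^Fe_j$, therefore accounts for each diagonal remainder. Lemma 2 now gives the two processes. ∎

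## Appendix B. Proofs

**Proof** [Corollary 3] Let $\Lambda=\epsilon\operatorname{diag}(\Sigma\mathbf 1)$. Then $(I-\Gamma)\Lambda\mathbf 1=\epsilon\,\Omega(I-\Gamma)^{-T}\mathbf 1>0$. For small $\epsilon$, the matrix $B=\Omega-\Lambda$ satisfies the same assumptions as $\Omega$.

We write $B=\sum_kb_kb_k^T$, where each $b_k$ is nonnegative and supported on a node or a bidirected edge. In the diagonally dominant case, use the vectors $\sqrt{B_{ij}}(e_i+e_j)$ for $i<j$, together with multiples of the $e_i$. In the forest case (cf. Berman and Hershkowitz, 1987), let $j$ be a leaf or an isolated node and subtract $B_{\cdot j}B_{\cdot j}^T/B_{jj}$. This leaves a positive definite matrix on the other nodes with unchanged off-diagonal entries, and we continue by induction.

Finally, apply Lemma 2 with $\xi(t)=\Gamma e^{-t}$ and $h_k(t)=b_ke^{-t}$ for $t>0$. ∎

**Proof** [Theorem 12] A two-colored tree can be verified in polynomial time, so the problem is in coNP by Theorem 10. For hardness, we reduce from set splitting, which is NP-complete (Garey and Johnson, 1979, problem SP4). Given subsets $E_1,\dots,E_m$ of a finite set $X$, it asks for a two-coloring of $X$ in which every $E_j$ has both colors.

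Take the nodes $X$, $v$, $a_0,\dots,a_{m+1}$, and $b_0,\dots,b_{m+1}$. The directed edges are

$$a_0\to\dots\to a_{m+1}\to v,\qquad b_0\to\dots\to b_{m+1}\to v,\qquad a_{m+1}\leftarrow x\to b_{m+1}\quad(x\in X).$$

With $E_0=X$, the bidirected edges are

$$v\leftrightarrow a_0\leftrightarrow b_0,\qquad a_{m+1}\leftrightarrow b_0,\qquad b_{m+1}\leftrightarrow a_0,\qquad a_j\leftrightarrow x\leftrightarrow b_j\quad(0\le j\le m,\;x\in E_j).$$

This graph is acyclic and has no bow.

Given a splitting, let $P$ consist of the $a_j$ and one color class, and let $N$ consist of the $b_j$ and the other. Condition (i) is clear. For (ii), start with $v\leftrightarrow a_0\leftrightarrow b_0$. Each node of $X\cup\{a_{m+1},b_{m+1}\}$ has a sibling of the opposite color in $\{a_0,b_0\}$. Each remaining node has one in $X$. Hence $(v,P,N)$ is a two-colored tree.

Conversely, the root of a two-colored tree has a sibling among its ancestors, and $v$ is the only such node. Its only sibling is $a_0$, so we may assume that $a_0\in P$. By (i), all the $a_j$ are in $P$. The only sibling of $a_{m+1}$ is $b_0$, so $b_0\in N$ by (ii), and all the $b_j$ are in $N$ by (i). For $1\le j\le m$, condition (ii) at $a_j$ and $b_j$ shows that $E_j$ meets both $N$ and $P$. Coloring any unused elements arbitrarily gives a splitting. ∎

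**Proof** [Proposition 13] Indices are modulo $n$. Let $(\Gamma,\Omega)$ give $\Sigma$, and let $\Gamma'$ be another matrix supported on the cycle. Put

$$\delta_j=\Gamma'_{j,j-1}-\Gamma_{j,j-1},\qquad M=\Sigma A^T,\qquad M'=\Sigma A'^T,\qquad \Omega'=A'\Sigma A'^T.$$

Since $\Omega_{j,j+1}=0$, the condition $\Omega'_{j,j+1}=0$ reads

$$\delta_jM_{j-1,j+1}+\delta_{j+1}M_{jj}=\delta_j\delta_{j+1}\Sigma_{j-1,j}. \tag{8}$$

We have $M'_{jj}=M_{jj}-\delta_j\Sigma_{j-1,j}$ and $M'_{j-1,j+1}=M_{j-1,j+1}-\delta_{j+1}\Sigma_{j-1,j}$. Equation (8) can therefore be written in either of the forms

$$\delta_jM_{j-1,j+1}=-\delta_{j+1}M'_{jj},\qquad \delta_jM'_{j-1,j+1}=-\delta_{j+1}M_{jj}. \tag{9}$$

Suppose that both pairs come from $\mathbb M(\mathcal C_n)$ and that $\delta\neq0$. Then $M=A^{-1}\Omega$ and $M'=A'^{-1}\Omega'$ are nonnegative with positive diagonals. By (9), $\delta_j=0$ implies $\delta_{j+1}=0$, so no $\delta_j$ is zero. Again by (9), the signs of the $\delta_j$ alternate, so $n$ is even. Multiplying all the equations in (9) gives

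$$\prod_jM_{j-1,j+1}M'_{j-1,j+1}=\prod_jM_{jj}M'_{jj}. \tag{10}$$

Let $n=4$, and let $B$ be $\{1,3\}$ or $\{2,4\}$. The matrix $\Omega$ is block diagonal with these blocks, so $M_{BB}=(A^{-1})_{BB}\,\Omega_{BB}$. Jacobi's identity gives $\det(A^{-1})_{BB}=1/\det A>0$. Hence $M_{13}M_{31}<M_{11}M_{33}$ and $M_{24}M_{42}<M_{22}M_{44}$. The same holds for $M'$, which contradicts (10). This proves identification for odd $n$ and for $n=4$.

Now let $n\ge6$ be even and put $w=1/n$. Let $\Omega$ have ones on the diagonal and $w$ on every bidirected edge. Let $\Gamma_{j,j-1}$ equal $x$ for even $j$ and $0$ for odd $j$. Then $A^{-1}=I+\Gamma$, $M_{jj}=1$, and

$$(M_{j-1,j+1},\,\Sigma_{j-1,j})=\begin{cases}(w,\;x)&j\text{ even},\\ (w(1+x),\;wx)&j\text{ odd}.\end{cases}$$

With $\kappa=w^2(1+x)-1$, substitution shows that (8) is solved by

$$\delta_j=-\frac{\kappa}{x(1-w^2)}\;\text{ for even } j,\qquad \delta_j=\frac{\kappa}{x^2w}\;\text{ for odd } j .$$

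Let $x\downarrow n^2-1$, so that $\kappa\downarrow0$. Then $\delta\to0$ and $\Omega'\to\Omega$. For $x$ close enough to the limit, $\Gamma'$ is nonnegative, stable, and different from $\Gamma$. The matrices $\Omega$ and $\Omega'$ are then nonnegative and strictly diagonally dominant, with the required zeros. Corollary 3 realizes both pairs in $\mathbb M(\mathcal C_n)$. ∎
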